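# Time-consistency up to a constant in generic unichain Markov decision processes with budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization problems that involve risk measures are rarely time-consistent. We give conditions under which the conflict between early and late solutions can be removed at a bounded cost. Consider a finite Markov decision process over $N$ periods, with any number of budgets on cumulative nonnegative costs. Suppose that it is unichain, that every state has a cost-free action, and that its linear program has no ties in the use of actions with random outcomes. The last condition holds for generic rewards.

We construct a policy that solves $O(\ln\ln N)$ linear programs in expectation and never exceeds a budget. Under a coupling, it earns as much as every other policy within budget, up to a random amount whose mean is bounded independently of $N$ and of the budgets. The linear program may be degenerate, and the guarantee holds again after every history. This one policy therefore stays within a constant of optimal at all times for expectation, conditional tail expectation, and every monotone, $L^1$-Lipschitz, law-invariant objective. The same is true when the budgets are imposed through entropic risk constraints. The result extends constant-regret re-solving from exogenous arrivals to controlled Markov dynamics.

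If the recurrent classes are only required to be reachable by cost-free actions, the bound is $O(\ln\ln N)$. If ties are allowed as well, it is $O(\sqrt N)$. Both orders are optimal against our hindsight benchmark. Without reachability, the inconsistency can be linear in $N$.

## 1 Introduction

A manager receives her budgets in January and makes a plan for the year. Every morning she may reconsider, knowing what has been earned and spent so far. If she cares about risk, the best plan in June will usually not be the remainder of the best plan in January. Is there a plan that she will never have much reason to abandon? Must her reason to abandon it grow as the year is made longer?

Osogami and Morimura [16] call an optimization problem time-consistent if its optimal policies remain optimal whenever it is solved again. They show that this property can fail even when the objective is an expectation and the constraint is on the entropic risk measure (ERM). They also show that a decision maker who keeps re-solving can be surely outperformed. Exact time-consistency, however, excludes most risk measures in use [14, 15]. It is thus important to know how large the inconsistency is when the environment is a fixed Markov decision process (MDP) and the horizon is long.

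Our main result is a single policy, $\pi^\star$, that does not depend on the risk measure. After any history, it can be coupled with all other policies that respect the budgets so that

$$R^\pi\le R^{\star}+\Delta\qquad\text{for all such }\pi ,$$

where $R^\pi$ and $R^\star$ are the total rewards in the remaining $t$ periods (see Theorem 1). The MDP is finite, costs are nonnegative, and every state has a cost-free action. The size of $\Delta$ depends on conditions defined in Section 5.1:

| Further conditions on the MDP | $\mathbb E[\Delta]$ |
|---|---|
| unichain, no ties | $O(1)$ |
| freely connected, no ties | $O(\ln\ln t)$ |
| freely connected | $O(\sqrt t)$ |

The constants depend only on the MDP. The same bounds then hold for the suboptimality of $\pi^\star$, at every time, in a large family of time-inconsistent problems (see Theorem 2). Section 5.5 examines what is lost when each condition is dropped.

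To our knowledge, the first row is new even for the expected reward at time 0. Constant regret without nondegeneracy is known for allocation problems driven by exogenous arrivals [2, 3, 6, 20] and for particular pricing and probing models [21]. Here the actions may control the state, and their rewards and costs may be random.

## 2 Background: Markov decision processes with budgets

An MDP has a finite set $S$ of states and a finite set $A$ of actions. Each action $a$ is available in exactly one state, $s(a)$. Taking $a$ produces an outcome

$$(s',r,c)\in S\times[0,1]\times[0,1]^d,$$

which consists of the next state, a reward, and $d\ge0$ costs. The law of the outcome has finite support and depends only on $a$. Let $p_a\in\mathbb R^S$ be the law of $s'$, and let $\bar r_a$ and $\bar c_a$ be the means of $r$ and $c$.

An action is *free* if $c=0$ surely. It is *deterministic* if it has only one possible outcome, and *random* otherwise. **Throughout, every state has a free action.**

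The process lasts $N$ periods and starts with a budget in $\mathbb R_+^d$. Policies may be randomized and may depend on the history. At a given history, $s$ denotes the state, $t$ the number of periods left, and $b$ the budget left. We write $R^\pi$ and $C^\pi$ for the total reward and cost of $\pi$ in those $t$ periods. A policy is *within budget* if $C^\pi\le b$ with probability one.

All norms and distances are $\ell^1$, and $z_+$ is the coordinatewise positive part of $z$. The letter $K$ denotes positive constants that depend only on the MDP and may change from line to line.

A *class* is a nonempty set $Z$ of actions, belonging to distinct states, such that the set $S(Z)$ of these states is closed and irreducible under $Z$. Its stationary distribution, viewed as a vector in $\mathbb R^A$, is $\mu_Z$. Let $\eta>0$ be the minimum of $\mu_Z(a)$ over all classes $Z$ and all $a\in Z$.

For $y\in\mathbb R_+^A$, let

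$$\bar ry=\sum_a y_a\bar r_a,\qquad \bar cy=\sum_a y_a\bar c_a,\qquad D(y)=\sum_a y_a\,(p_a-\mathbf 1_{s(a)}).$$

We call $y$ *balanced* if $D(y)=0$. The standard linear program of the MDP [1] is

$$v(t,b)=\max\{\bar rx:\ x\ge0,\ D(x)=0,\ \|x\|=t,\ \bar cx\le b\}. \tag{1}$$

It is feasible for all $t\ge0$ and $b\ge0$, because some class consists of free actions. Let $X(t,b)$ be its set of optimal solutions.

We use two classical facts.

- **Hoffman's bound [11].** For every matrix $M$, there is $h$ such that $\operatorname{dist}(y,\{x:Mx\le\beta\})\le h\|(My-\beta)_+\|$ for all $y$ and all $\beta$ for which the set is nonempty.
- **Sensitivity [18, Theorem 10.5].** Fix the matrix and the objective of a linear program, and consider two right-hand sides, $\beta$ and $\beta'$, with finite optima. Each optimal solution for $\beta$ is within $h'\|\beta-\beta'\|$ of an optimal solution for $\beta'$, where $h'$ depends only on the matrix.

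**Lemma 1** *The following hold for all $t,t'\ge0$ and $b,b'\ge0$.*

*(a) Every balanced vector is a nonnegative combination of at most $|A|$ vectors $\mu_Z$.*

*(b) Every $x\in X(t,b)$ is within $K(|t-t'|+\|b-b'\|)$ of $X(t',b')$. The same bound holds for $|v(t,b)-v(t',b')|$.*

*(c) If $x\in X(t,b)$ and $u\le x$ is balanced, then $x-u\in X(t-\|u\|,\,b-\bar cu)$.*

*(d) There is $L\ge2$, depending only on the MDP, such that every $y\ge0$ satisfies*

$$\bar ry-L\,V(y)\le v(t,b)-\operatorname{dist}(y,X(t,b))/L,$$

*where $V(y)=\|D(y)\|+\big|\|y\|-t\big|+\|(\bar cy-b)_+\|$.*

**Proof:** (a) Let $x\ne0$ be balanced. At each state that carries mass, choose an action in the support of $x$. By balance, all successors of these actions carry mass, so the chosen actions contain a class $Z$. Subtract the largest multiple of $\mu_Z$ that keeps $x$ nonnegative. The support shrinks, and we repeat.

(b) This is the sensitivity theorem.

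(c) The vector $x-u$ is feasible for the smaller program. Adding $u$ to a better solution would improve on $x$.

(d) Let $h\ge1$ be a Hoffman constant for the constraints of (1), both with and without the additional constraint $\bar rx\ge v$, where $v=v(t,b)$. There is a feasible $y'$ with $\|y-y'\|\le hV(y)$, and $\operatorname{dist}(y',X(t,b))\le h(v-\bar ry')$. Hence

$$\bar ry\le\bar ry'+hV(y)\le v-\operatorname{dist}(y,X(t,b))/h+(h+1)V(y).$$

Take $L=h+1$. ■

## 3 The cost of re-solving a time-inconsistent problem

A long horizon does not by itself make time-inconsistency harmless. Consider an MDP with one state, one cost, and three actions.

| Action | Reward | Cost |
|---|---|---|
| "idle" | $0$ | $0$ |
| "medium" | $3/4$ | $0$ or $1$, equally likely |
| "full" | $1$ | $1$ |

Let $N$ be even, and let the initial budget be $N/2$. In every period, the decision maker maximizes $\mathbb E[R^\pi]$ subject to $\mathbb E[C^\pi]\le b$ and takes the first action of an optimal plan.

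When $b=t/2$, the optimal plan is "medium" throughout. One period later, $b=t/2\pm1/2$. It is then optimal to use "full" once if the sign is positive, or "idle" once if it is negative, and "medium" in all other periods. The order does not affect the value of the plan, so suppose that she makes the correction first. Then $b=t/2$ again, and the cycle repeats.

She always follows an optimal plan, but her expected reward is only $5N/8$. Taking "medium" until the budget is exhausted would earn $3N/4-O(\sqrt N)$. Her mistake is to take actions that the plan uses only a few times, for later fluctuations can make those actions undesirable. The policy of Section 5.2 takes a costly action only when an optimal plan uses it many more times than the fluctuations are likely to undo.

## 4 Approximate time-consistency

### 4.1 Objectives and constraints

Following [16], a process of optimization problems (POP) assigns to each history $\mathsf h$ a problem

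$$\mathbf P(\mathsf h):\qquad \max_\pi\ f_{\mathsf h}(R^\pi)\quad\text{s.t.}\quad\pi\in\Pi_{\mathsf h}.$$

The objective may depend on $\mathsf h$ in any way. In particular, it may take past rewards into account.

**Definition 1** *An objective $f$ is $\Lambda$-regular if it depends only on the law of its argument and*

$$f(Y)-f(Y')\le\Lambda\,\mathbb E[(Y-Y')_+]$$

*for all bounded random variables $Y,Y'$ on a common probability space.*

Let $q_Y$ be the quantile function of $Y$, and let $0\le\phi\le\Lambda$. Then $f(Y)=\int_0^1q_Y(z)\phi(z)\,dz$ is $\Lambda$-regular. Indeed, with $Y''=\max(Y,Y')$,

$$f(Y)-f(Y')\le\int_0^1(q_{Y''}-q_{Y'})\,\phi\le\Lambda\,\mathbb E[Y''-Y'].$$

This covers expectation and conditional tail expectation (CTE). For rewards, the latter is the mean of the worst $\alpha$-fraction of outcomes, and $\Lambda=1/\alpha$. No concavity is required. Expected utility with a nondecreasing $\Lambda$-Lipschitz utility function is also $\Lambda$-regular.

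**Definition 2** *A feasible set $\Pi_{\mathsf h}$ has overrun at most $G$ if it contains every policy within budget and each of its policies satisfies $\mathbb E\|(C^\pi-b)_+\|\le G$.*

The three kinds of constraints discussed in [16] have this property when they are placed on the costs.

- The sure constraint $C^\pi\le b$ has $G=0$.
- The constraints $\mathrm{ERM}_\gamma[C^\pi_j]=\gamma^{-1}\ln\mathbb E[\exp(\gamma C^\pi_j)]\le b_j$, with $\gamma>0$, have $G=d/\gamma$. This follows from $z_+\le\exp(\gamma z)/\gamma$.
- Suppose that a risk measure of each total cost must be within its budget now and at every later decision time, as in formulation (10) of [16]. If the risk measure lies between the minimum and the maximum of its argument, then $G=d$. Indeed, at the last decision time, each total cost is known to within one unit.

### 4.2 Approximately time-consistent policies

**Definition 3** *A policy is $\varepsilon$-time-consistent for a POP if, at every history $\mathsf h$ that it reaches with positive probability, its continuation is feasible for $\mathbf P(\mathsf h)$ and has a value within $\varepsilon$ of the optimum.*

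In a POP that is time-consistent in the sense of [16], every policy that is optimal at time 0 is $0$-time-consistent. We ask whether some policy is $\varepsilon$-time-consistent with $\varepsilon$ independent of $N$.

## 5 Conditions for approximate time-consistency

### 5.1 Definitions about the MDP

An MDP is *unichain* if every stationary deterministic policy has one recurrent class. Equivalently, $S(Y)\cap S(Z)\neq\emptyset$ for any two classes $Y$ and $Z$.

**Definition 4** *An MDP is freely connected if, for every class $Z$, the set $S(Z)$ can be reached from every state, with positive probability, using only free actions.*

A unichain MDP is freely connected. To see this, choose a free action at each state. Every recurrent class of the resulting policy meets $S(Z)$.

In a freely connected MDP, we fix a *route* to each $S(Z)$. It assigns to each state outside $S(Z)$ a free action that starts a shortest free path to $S(Z)$.

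**Definition 5** *An MDP has no ties if, for all $t$ and $b$, all elements of $X(t,b)$ agree on the random actions.*

This condition allows (1) to be degenerate and its dual solution to be non-unique, as happens in Section 3.

**Proposition 1** *(a) Fix the transition probabilities and the mean costs. The MDP has no ties for all $\bar r$ outside a finite union of hyperplanes.*

*(b) Suppose that requests of finitely many types arrive according to an irreducible Markov chain that the actions do not affect, and that each response to a request has a deterministic reward and cost. This problem can be written as a unichain MDP with no ties, whatever the rewards are.*

**Proof:** (a) If $X(t,b)$ is not a single point, it contains an edge of the feasible polytope, and $\bar r$ is orthogonal to that edge. The direction of an edge is determined by a subset of the rows of the constraint matrix. There are finitely many such directions, and they do not depend on $(t,b)$.

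(b) Use two periods for each request. In state $i$, a response is chosen, and the state moves deterministically to $i'$. The only action in $i'$ is free and draws the next type. Every class visits all states. Only the actions in the states $i'$ can be random, and balance fixes their masses at $t/2$ times the stationary distribution of the arrivals. ■

### 5.2 A policy that rarely re-solves

Let the MDP be freely connected, and let $t_*$ be a sufficiently large constant depending only on the MDP. The policy $\pi^\star$ proceeds in *epochs*. If fewer than $t_*$ periods are left when an epoch is due to start, it takes free actions until the end. Otherwise, let $T$ be the number of periods left, which we call the *size* of the epoch, and let $b_0$ be the budget left.

1. Choose any $x\in X(T,b_0)$, and write $x=\sum_iw_i\mu_{Z_i}$ with at most $|A|$ terms.
2. *Schedule* each class with $w_i\ge2T^{3/4}$ for a *run* of $\lfloor w_i-T^{3/4}\rfloor$ consecutive periods. Carry out the runs in any order.
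3. In a run of $Z$, take the action of $Z$ if the state is in $S(Z)$. Otherwise follow the route to $S(Z)$, with one exception. Let $Y$ be the class of the preceding run, if there is one; it may belong to the preceding epoch. If the MDP is unichain, the present run has lasted fewer than $\lfloor T^{2/3}\rfloor$ periods, and the state is in $S(Y)\setminus S(Z)$, take the action of $Y$.
4. Let $u=\sum_in_i\mu_{Z_i}$, where $n_i$ is the number of periods spent so far in the run of $Z_i$. *Interrupt* the epoch, and start a new one, as soon as the cost incurred in it differs from $\bar cu$ by more than $T^{2/3}$.

A period is a *detour* if it follows a route or belongs to the final phase of free actions. All other periods are *planned*.

Since $\sum_iw_i=T\ge t_*$, at least one class is scheduled. Throughout an epoch, $u\le x$ and

$$(x-u)_a\ge\eta T^{3/4}\quad\text{for every action $a$ of a scheduled class.}\tag{2}$$

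An epoch that is not interrupted leaves at most

$$2|A|T^{3/4}\le T^{4/5}\le T/2\tag{3}$$

periods.

**Lemma 2** *The policy $\pi^\star$ is within budget. At any time from the start of an epoch until $T^{2/3}$ periods after its end, there is $x'\in X(t,b)$ with*

$$\|x'-(x-u)\|\le\eta T^{3/4}/2,\tag{4}$$

*where $u$ keeps its final value once the epoch has ended. In particular, the action $a$ of a planned period satisfies $x'_a\ge\eta T^{3/4}/2$ for some $x'\in X(t,b)$ and some $T\ge\max(t,t_*)$.*

**Proof:** We use induction on time and assume that the budget has been nonnegative so far. By Lemma 1(c), $x-u\in X(T-\|u\|,b_0-\bar cu)$. Up to and including the end of the epoch, $t=T-\|u\|$, and Step 4 gives

$$\|b-(b_0-\bar cu)\|\le T^{2/3}+d.$$

Afterwards, $(t,b)$ moves by at most $1+d$ per period. Lemma 1(b) therefore bounds the distance in (4) by $KT^{2/3}$, with $K$ independent of $t_*$. This is at most $\eta T^{3/4}/2$ if $t_*$ is large.

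The action of a planned period belongs to a class scheduled either in the present epoch or in the preceding one. In the latter case, the preceding epoch has the larger size, so Step 3 keeps us within the time range of (4). Together, (2) and (4) give the last claim.

It remains to check that the next budget is nonnegative. Detours are free. In a planned period, if $\bar c_{a,j}=0$, then cost $j$ is surely zero. If $\bar c_{a,j}>0$, then $b_j\ge\bar c_{a,j}x'_a\ge1$ for large $t_*$. ■

**Lemma 3** *Condition on any history of $\pi^\star$ with $t\ge1$ periods left, and let $R^\star$ be the remaining reward of $\pi^\star$.*

*(a) The expected numbers of remaining epochs and detours are at most $K\ln\ln(t+16)$.*

*(b) If the MDP is unichain, the expected number of remaining detours is at most $K$.*

*(c) $\mathbb E[(v(t,b)-R^\star)_+]\le K\sqrt t$.*

**Proof:** Of the run and the epoch in progress, we consider only the remaining periods. For a run of $Z$, let $\tau$ be the number of its periods that begin outside $S(Z)$. A run follows at most two stationary policies, one after the other. Under each of them, $S(Z)$ is closed and is accessible from every state. There are finitely many such policies, so, given the past,

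$$\Pr(\tau>k)\le K\exp(-k/K).\tag{5}$$

Let $m_Z=(\bar r\mu_Z,\bar c\mu_Z)$. Define the *deviation* of an epoch as the running sum of $(r,c)-m_Z$ over its periods, where $Z$ is the class being run. The Poisson equation of the irreducible chain on $S(Z)$ has a solution $g_Z:S(Z)\to\mathbb R^{1+d}$. That is,

$$(r,c)-m_Z+g_Z(s')-g_Z(s)$$

has conditional mean zero in each period of the run that begins in $S(Z)$. The terms in $g_Z$ telescope within a run. Thus the deviation is a martingale with bounded increments, plus a term of norm at most $K(1+\sum\tau)$, where the sum is over at most $|A|$ runs.

By (5) and the Azuma–Hoeffding inequality, an epoch of size $T$ that has yet to start is interrupted with conditional probability at most $K\exp(-T^{1/3}/K)$. The sizes of the epochs are distinct integers. Counting the epoch in progress separately, we obtain

$$\mathbb E[\text{number of interruptions}]\le1+\sum_{T\ge1}K\exp(-T^{1/3}/K)\le K.\tag{6}$$

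(a) By (3), at most $K\ln\ln(t+16)$ epochs end without interruption. With (6), this bounds the expected number of epochs. Each epoch has at most $|A|$ runs, and by (5) each run has at most $K$ detours in conditional expectation. The final phase adds fewer than $t_*$ detours.

(b) Call a run *well started* if it begins in $S(Y)$, where $Y$ is the class of the preceding run. A well-started run has at most $(\tau-\lfloor T^{2/3}\rfloor)_+$ detours. By (5), the mean of this number is at most $K\exp(-T^{2/3}/K)$. There are at most $|A|$ runs for each size $T$, so the future well-started runs contribute at most $K$ in total.

A run that has a predecessor can fail to be well started in only two ways. Either the predecessor was interrupted, or it lasted its full length and had $\tau\ge\lfloor T^{3/4}\rfloor$, where $T$ is the size of its epoch. By (5) and (6), the expected number of such runs is at most $K$. Here we count the run in progress and the next run separately. Each of these runs has at most $K$ detours in conditional expectation, and the final phase adds fewer than $t_*$.

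(c) Let $(t_k,b_k)$ be the time and budget left at the beginning of the $k$th remaining epoch, with $(t_1,b_1)=(t,b)$. Let $R_k$ be its reward, $\delta_k$ its final deviation, and $u_k$ the increase of $u$ during it. By (2) and (4), some $x'\in X(t_k,b_k)$ satisfies $x'\ge u_k$. Lemma 1(b,c) gives

$$v(t_k,b_k)=\bar ru_k+v(t_{k+1},b_k-\bar cu_k)\le R_k+v(t_{k+1},b_{k+1})+K\|\delta_k\|.$$

Summing over $k$ yields $v(t,b)-R^\star\le t_*+K\sum_k\|\delta_k\|$.

The martingale decomposition and (5) bound the conditional mean of $\|\delta_k\|$ by $K\sqrt{t_k}$. By (3), the sum of $\sqrt{t_k}$ over the uninterrupted epochs is at most $K\sqrt t$. By (6), its expectation over the interrupted epochs is also at most $K\sqrt t$. ■

### 5.3 A hindsight bound

Fix $(s,t,b)$ with $b\ge0$. For each action $a$, prepare an infinite *stack* of independent outcomes of $a$, independently across actions. A policy that takes $a$ for the $i$th time receives the $i$th outcome in that stack. Any randomization uses a separate, independent source. This realizes all policies on one probability space, each with its correct law. Given the history of a policy, the unused parts of the stacks have the same law as the original stacks.

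Record an outcome $(s',r,c)$ of $a$ as the vector

$$\xi=(r,\ \mathbf 1_{s'}-\mathbf 1_{s(a)},\ 1,\ c),$$

and let $\xi_{a,i}$ be the $i$th vector in the stack of $a$. For $y\in\mathbb R_+^A$, define

$$F(y)=\sum_a\int_0^{y_a}\xi_{a,\lceil z\rceil}\,dz,\qquad \bar F(y)=\mathbb E[F(y)]=(\bar ry,\,D(y),\,\|y\|,\,\bar cy).$$

With $L$ from Lemma 1(d), let

$$\Psi(\alpha,\beta,\theta,\kappa)=\alpha-L\big(\|\beta\|+|\theta|+\|\kappa_+\|\big),\qquad q=(0,\,\mathbf 1_s,\,-t,\,-b).$$

**Definition 6** *The hindsight value is $H=\max_{y\ge0}\Psi(F(y)+q)$.*

The hindsight problem sees all stacks and chooses how far to go down each of them. It does not have to arrange the outcomes into a trajectory. It only pays a penalty for unbalanced flow, for a wrong number of periods, and for excess cost.

The noise in the stacks is measured by

$$W_t=\max_{y\in[0,6t]^A}\|F(y)-\bar F(y)\|.$$

Hoeffding's and Doob's inequalities, applied to the partial sums of each stack, give

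$$\Pr(W_t>t^{2/3})\le K\exp(-t^{1/3}/K),\qquad \mathbb E[W_t]\le K\sqrt t.\tag{7}$$

**Lemma 4** *(a) The maximum defining $H$ is attained, and $-L(1+t)\le H\le t$. Every policy satisfies*

$$R^\pi\le H+L+L\|(C^\pi-b)_+\|.$$

*(b) If $t\ge1$, then $H\le v(t,b)+L(1+W_t)$.*

*(c) Suppose that the MDP has no ties and $t\ge1$. Then every $x\in X(t,b)$ is within $K_1(1+W_t)$ of a maximizer of the hindsight problem, where $K_1$ depends only on the MDP.*

**Proof:** (a) We have $\Psi(q)=-L(1+t)$ and

$$\Psi(F(y)+q)\le\|y\|-L\big|\|y\|-t\big|.$$

Since $L\ge2$, this gives attainment and the bounds on $H$. It also shows that every maximizer satisfies $\|y\|\le2(1+2t)$, which is at most $6t$ for $t\ge1$.

Let $n$ count the actions taken by $\pi$. The flow terms telescope, so $F(n)+q=(R^\pi,\mathbf 1_{s''},0,C^\pi-b)$, where $s''$ is the final state. The inequality follows from $\Psi(F(n)+q)\le H$.

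(b) Let $q_0=(0,0,-t,-b)$ and

$$\bar\Psi(y)=\Psi(\bar F(y)+q_0)=\bar ry-LV(y).$$

Because $\Psi$ is $L$-Lipschitz,

$$|\Psi(F(y)+q)-\bar\Psi(y)|\le L(1+W_t)\quad\text{on }[0,6t]^A.\tag{8}$$

Apply this at a maximizer and use Lemma 1(d).

(c) Let $y$ be a maximizer. Applying (8) at both $y$ and $x$ gives $\bar\Psi(y)\ge v(t,b)-2L(1+W_t)$. By Lemma 1(d),

$$\operatorname{dist}(y,X(t,b))\le2L^2(1+W_t).$$

Write $y=y^{\rm ran}+y^{\rm det}$ for the parts supported on the random and the deterministic actions, and likewise for $x$. As there are no ties, $\|y^{\rm ran}-x^{\rm ran}\|\le2L^2(1+W_t)$.

For a vector $w$, let $Q(w)$ be the problem of maximizing $\Psi(\bar F(z)+w)$ over $z\ge0$ supported on the deterministic actions. The function $\Psi$ is a minimum of finitely many linear functions. Hence $Q(w)$ is a linear program with a fixed matrix and a right-hand side that is linear in $w$. It has an optimum because $L>1$.

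Since $x$ maximizes $\bar\Psi$, the vector $x^{\rm det}$ solves $Q(w_0)$ for $w_0=\bar F(x^{\rm ran})+q_0$. Let $w_1=F(y^{\rm ran})+q$. Then $\|w_1-w_0\|\le K(1+W_t)$. By the sensitivity theorem, $Q(w_1)$ has a solution $z$ within $K(1+W_t)$ of $x^{\rm det}$.

On deterministic actions, $F$ and $\bar F$ agree. Thus $y^{\rm ran}+z$ is at least as good as $y$ in the hindsight problem, and it is the required maximizer. ■

### 5.4 Sufficient conditions

For a freely connected MDP, define

$$\ell(t)=\begin{cases}1&\text{if it is unichain and has no ties,}\\ \ln\ln(t+16)&\text{if it is not unichain and has no ties,}\\ \sqrt t&\text{if it has ties.}\end{cases}$$

**Theorem 1** *Consider a finite, freely connected MDP with nonnegative costs and a free action at every state. There are constants $K$ and $L$, depending only on the MDP, such that the following holds for every horizon $N$, initial state, and initial budget.*

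*The policy $\pi^\star$ is within budget and solves at most $K\ln\ln(N+16)$ linear programs in expectation. After any of its histories, with $t\ge1$ periods and budget $b$ left, its continuation can be realized together with the stacks so that*

$$\mathbb E[(H-R^\star)_+]\le K\ell(t).\tag{9}$$

*Consequently, there is one random variable $\Delta\ge0$, with $\mathbb E[\Delta]\le K\ell(t)$, such that every policy $\pi$ satisfies*

$$R^\pi\le R^\star+\Delta+L\|(C^\pi-b)_+\|.\tag{10}$$

**Proof:** The first claims are contained in Lemma 2 and Lemma 3(a). By Lemma 4(a), (10) follows from (9) with $\Delta=L+(H-R^\star)_+$. It remains to prove (9).

In planned periods, let $\pi^\star$ draw its outcomes from the stacks that define $H$. In detours, let it draw from a second, independent family of stacks. Whether a period is a detour is determined by the past, so $\pi^\star$ has its correct law.

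If the MDP has ties, Lemma 4(b), (7), and Lemma 3(c) give

$$\mathbb E[(H-R^\star)_+]\le L(1+\mathbb E[W_t])+\mathbb E[(v(t,b)-R^\star)_+]\le K\sqrt t.$$

Now suppose that there are no ties. When $\pi^\star$ has $n$ periods left, let $H_n$ be the hindsight value computed from its current state, time, and budget and from the unused parts of the first family of stacks. Let $q_n$ be the corresponding vector $q$, and let $r_n$ be the reward of that period. Define

$$\lambda_n=H_n-r_n-H_{n-1}.$$

Since $H_t=H$ and $H_0\le0$,

$$(H-R^\star)_+\le\sum_{n=1}^t(\lambda_n)_+.\tag{11}$$

Lemma 4(a) gives $\lambda_n\le2Ln$ in every period.

In a detour, the first family of stacks and the budget do not change, and $\|q_n-q_{n-1}\|\le3$. Hence $\lambda_n\le3L$.

Consider a planned period with action $a$, and suppose that the unused stacks satisfy $W_n\le n^{2/3}$. By Lemma 2 and Lemma 4(c), the hindsight problem has a maximizer $y$ with

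$$y_a\ge\eta T^{3/4}/2-K_1(1+T^{2/3})$$

for some $T\ge\max(n,t_*)$. The constant $K_1$ does not depend on $t_*$, so we may choose $t_*$ to make the right-hand side at least $1$.

This maximizer therefore uses the top outcome $\xi$ of the stack of $a$, which is the outcome that $\pi^\star$ receives. Let $F'$ be defined from the stacks after $\xi$ is removed. Then

$$F(y)=\xi+F'(y-\mathbf 1_a),\qquad q_n+\xi=q_{n-1}+(r_n,0,0,0).$$

It follows that

$$H_n=r_n+\Psi\big(F'(y-\mathbf 1_a)+q_{n-1}\big)\le r_n+H_{n-1},$$

so that $\lambda_n\le0$.

The unused stacks have the law of the original ones, so (7) applies for every $n$. From (11),

$$\mathbb E[(H-R^\star)_+]\le3L\,\mathbb E[\text{number of detours}]+\sum_{n\ge1}2Ln\,K\exp(-n^{1/3}/K).$$

The series converges, and Lemma 3(a,b) bounds the first term by $K\ell(t)$. ■

Because (10) compares sample paths, it serves all regular objectives at once.

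**Theorem 2** *Let the MDP be as in Theorem 1. Consider any POP whose objectives are $\Lambda$-regular and whose feasible sets have overrun at most $G$ at every history with $b\ge0$. Then $\pi^\star$ is $\varepsilon$-time-consistent for this POP, with*

$$\varepsilon=\Lambda\big(K\ell(N)+LG\big).$$

*If the MDP is unichain and has no ties, $\varepsilon$ depends on neither the horizon nor the budgets.*

**Proof:** At every history $\mathsf h$ that $\pi^\star$ reaches, its continuation is within budget and hence feasible. For $\pi\in\Pi_{\mathsf h}$, (10) gives

$$f_{\mathsf h}(R^\pi)-f_{\mathsf h}(R^\star)\le\Lambda\,\mathbb E[(R^\pi-R^\star)_+]\le\Lambda\big(\mathbb E[\Delta]+LG\big).$$

Finally, $\ell(t)\le\ell(N)$. ■

### 5.5 Necessity of the conditions

We first drop the unichain property. The next example shows that (9) then cannot be improved by any policy within budget. It also shows that the time-consistent sure constraint can cost $\Theta(\ln\ln N)$ more than a constraint on the expectation.

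**Proposition 2** *There is a freely connected MDP with two states, one cost, and no ties that has the following properties for budget $N/2$ and large $N$. Every policy within budget satisfies*

$$\mathbb E[H]-\mathbb E[R^\pi]\ge(\ln\ln N)/K.$$

*The best expected reward is $5N/6-\Theta(\ln\ln N)$ under the sure constraint and $5N/6-O(1)$ under $\mathbb E[C^\pi]\le N/2$.*

**Proof:** Each state has an action "work," which keeps the state, and a free action "switch," which changes the state and has reward $0$. Work in state 1 has reward $2/3$ and a Bernoulli$(1/4)$ cost. Work in state 2 has reward $1$ and a Bernoulli$(3/4)$ cost. The three classes have mean cost and reward $(0,0)$, $(1/4,2/3)$, and $(3/4,1)$. These points lie on an increasing, strictly concave curve, so there are no ties.

For both work actions, $\bar r_a=1/2+(2/3)\bar c_a$. Hence, if $J$ is the number of switches,

$$\mathbb E[R^\pi]=\tfrac56N-\tfrac23\,\mathbb E[N/2-C^\pi]-\tfrac12\,\mathbb E[J].\tag{12}$$

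Under the constraint on the expectation, the value is thus at most $5N/6$. One switch near time $N/2$ attains $5N/6-O(1)$.

To bound $H$ from below, draw $N$ outcomes from the two work stacks. Use stack 2 when the cost so far is less than half the number of outcomes drawn, and stack 1 otherwise. The difference between these two quantities has increments $\pm1/2$. Whenever it is nonzero, it moves toward zero with probability $3/4$, so its mean absolute value is bounded. These draws have zero net flow, and therefore $\mathbb E[H]\ge5N/6-K$.

Now let $\pi$ be within budget, and put $M=t+b$. A *stay* is a maximal block of work actions, possibly empty, together with the switch that ends it, if any. Let $m$ be a large integer. We claim that a stay beginning with $M\ge m^4$ ends with $M<m$ with conditional probability at most $K/m$.

Each period lowers $M$ by at most $2$, so this event requires $t-m\ge m^4/3$ at the start of the stay. It also requires the first $t-m$ periods of the stay to be work, with total cost in $[b-2m,b]$. The corresponding $t-m$ outcomes in the stack have a binomial total cost, whose point probabilities are at most $K/m^2$. This proves the claim.

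Let $m_i=2^{4^i}$, and let $k$ be the largest integer with $m_{2k}\le N$, so that $k\ge(\ln\ln N)/K$. With probability at least $1-\sum_{i\ge k}K/m_i\ge1/2$, each of the first $k$ stays that occurs ends with $M\ge m_k$. On this event, either $J\ge k$, or the process ends with an unused budget of at least $m_k\ge k$. By (12), $\mathbb E[R^\pi]\le5N/6-k/4$.

The matching lower bound on the best expected reward follows from Theorem 1 and the bound on $\mathbb E[H]$. ■

This proposition concerns the benchmark $H$. We do not claim that the order $\ln\ln N$ is necessary in Theorem 2.

In the remaining examples, $d=0$, so all actions are free. Let $f^-$ and $f^+$ be the means of the lower and the upper half of a distribution. Both are $2$-regular, and $f^-$ is a CTE.

**Proposition 3** *There is a one-state MDP with ties in which every policy is at least $\sqrt N/K$ from optimal for $f^-$ or for $f^+$. Thus no policy can satisfy (10) with $\mathbb E[\Delta]=o(\sqrt N)$.*

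**Proof:** One action has reward $1/2$, and the other has a Bernoulli$(1/2)$ reward. Every policy has $f^-(R^\pi)+f^+(R^\pi)=2\mathbb E[R^\pi]=N$. Always taking the first action gives $f^-=N/2$. Always taking the second gives $f^+\ge N/2+\sqrt N/K$. The two losses of any policy therefore sum to at least $\sqrt N/K$. Under (10), each would be at most $2\mathbb E[\Delta]$. ■

**Proposition 4** *There is an MDP with no ties that is not freely connected and in which, for the objective $f^-$, no policy is $\varepsilon$-time-consistent with $\varepsilon<(N-2)/9$.*

**Proof:** Three absorbing states pay $0$, $1/3$, and $1$ per period, and all other rewards are $0$. The unique optimum of (1) is on the state paying $1$.

The initial state leads, with equal probabilities, to the state paying $1$ or to a choice state. In the choice state, "safe" leads to the state paying $1/3$. "Risky" leads to the states paying $0$ and $1$ with equal probabilities.

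Suppose that "risky" is chosen with probability $\theta$. At time 0, $f^-$ is the mean reward given that the choice state is reached, so the loss is $(1-\theta)(N-2)/6$. At the choice state, $f^-=(1-\theta)(N-2)/3$, so the loss is $\theta(N-2)/3$. The larger of the two is at least $(N-2)/9$. ■

## 6 Related work

The POP and the three kinds of constraints in Section 4.1 are from Osogami and Morimura [16]. Haviv [10] shows that constraints on expectations can violate Bellman's principle in multichain MDPs. Proposition 4 is an analogous example for CTE. Ross and Varadarajan [17] study sample-path constraints on long-run averages in communicating MDPs. Long-run averages do not distinguish the three orders in Theorem 1.

Exact time-consistency is restrictive. Under their respective regularity assumptions, Kupper and Schachermayer [14] and Marthe, Garivier, and Vernade [15] arrive at the entropic family. Other work restores consistency by changing the later problems, either through updated risk thresholds [7] or through conditional risk measures built for a given policy [19]. Theorem 2 leaves the later problems unchanged. Gan and Mandal [9] give an approximation algorithm for discounted MDPs with constraints on the expected cost-to-go after every history.

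Re-solving has been studied extensively in revenue management. Cooper [8] shows that it can reduce revenue. Jasin and Kumar [12] prove bounded loss when the linear program is nondegenerate. Arlotto and Gurvich [2] for the multisecretary problem, and Bumpensanti and Wang [6] and Vera and Banerjee [20] for several resources, prove bounded regret without nondegeneracy. In the degenerate case, the value of the linear program can exceed the optimum by order $\sqrt N$, so a hindsight benchmark is used instead. Banerjee and Freund [3] treat more general objectives under exogenous arrivals. Vera, Banerjee, and Gurvich [21] treat pricing and probing with benchmarks designed for each model. For one state and random resource consumption, Kumar and Kleinberg [13] obtain constant regret under nondegeneracy assumptions.

We take two ideas from this literature. One is to charge regret only when an action is absent from a hindsight solution [3, 20]. The other is to re-solve at doubly exponentially shrinking horizons while avoiding actions of small mass [3, 6]. Bounding a control problem by revealing information is standard [5], and so is representing a Markov chain by stacks of transitions [4].

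The new ingredient is the benchmark of Definition 6. Revealing, for each period, the outcome that each action would have is too generous for a controlled process, since it can be worth order $N$. Definition 6 instead reveals outcomes by the number of times that an action has been used, and it replaces the dynamics with a penalty on the net flow. Under the conditions in the first row of our table, Theorem 1 shows that this benchmark is attainable up to a constant. By Proposition 1(b), those conditions include finite-type allocation with irreducible Markov arrivals and a free option to reject, without any assumption on the rewards.

## 7 Conclusion

In a finite unichain MDP with nonnegative costs, free actions, and no ties, one policy respects all budgets and stays within a constant of optimal after every history. This holds for all regular objectives and all constraints of bounded overrun, including entropic constraints. The time-inconsistency of these problems therefore need not accumulate with the horizon.

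The constants depend on the MDP through its hitting times and its Hoffman constants, and they can be large. Theorem 2 does not cover value at risk or ERM as the objective. Nor does it cover constraints on the expectation or the CTE of a cost that are imposed only at the current time. Finally, the guarantee belongs to $\pi^\star$ and not to re-solving as such: in Section 3, a decision maker who follows an optimal plan in every period loses a fixed fraction of the reward.

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[2] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

[3] S. Banerjee and D. Freund. Good prophets know when the end is near. *Management Science*, 2025.

[4] P. Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics*, 32(1), 1961.

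[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

[6] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

[7] Y. Chow and M. Pavone. A time consistent formulation of risk constrained stochastic optimal control. arXiv:1503.07461, 2015.

[8] W. L. Cooper. Asymptotic behavior of an allocation policy for revenue management. *Operations Research*, 50(4), 2002.

[9] J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[10] M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 19(1), 1996.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

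[12] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

[13] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *Advances in Neural Information Processing Systems*, 2022.

[14] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2(3), 2009.

[15] A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

[16] T. Osogami and T. Morimura. Time-consistency of optimization problems. Research Report RT0923, IBM Research - Tokyo, 2010.

[17] K. W. Ross and R. Varadarajan. Markov decision processes with sample-path constraints: The communicating case. *Operations Research*, 37(5), 1989.

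[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] A. Shapiro and Y. Li. Statistical robustness and time consistency in risk averse optimization. arXiv:2611.23640, 2026.

[20] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.

[21] A. Vera, S. Banerjee, and I. Gurvich. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research*, 69(3), 2021.
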